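# Exact Minimax Risk for Small Effects in Binary Regression with an Explanatory Variable Subject to Detection Limit

Claude

*Autonomous unpublished manuscript*

## Summary

Many biomarkers can be measured only above a detection limit (DL). When such a biomarker is an explanatory variable, semiparametric methods predict its censored values from surrogates in order to improve on complete-case analysis. If the surrogates are bounded, however, the lower tail of the prediction error is never observed. In this paper, we determine how much improvement remains possible. We consider logit, probit and complementary log-log regression with bounded variables. The auxiliary model is linear, with a continuous predictor and an error that has a known lower bound and an unknown hidden tail. For effects $b$ that tend to zero at least as fast as some negative power of $n$, we obtain the local asymptotic minimax risk exactly. It passes through a sequence of variances $V_1\le V_2\le\cdots$, with transitions at $|b|\asymp n^{-1/6},n^{-1/10},n^{-1/14},\ldots$ when there are no other covariates. We also find the risk within each transition. Given root-$n$ estimators of the auxiliary model, one estimator comes arbitrarily close to the bound across these effect sizes. In one example, every transition is strict. In another, surrogates reduce the risk by an arbitrarily large factor below $n^{-1/6}$ and do not reduce it at all above that order.

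## 1 Introduction

Assays for metabolites, cytokines and environmental chemicals report a concentration $x$ only if it exceeds a DL. When $x$ is an explanatory variable, dropping the censored subjects gives a consistent analysis but may waste much of the sample. Rigobon and Stoker [12] showed, for linear regression, that these subjects generally carry no semiparametric information unless more is assumed about $x$.

Kong and Nan [8] supplied such an assumption: a linear model for a transformation of $x$ given fully observed surrogates, with an unspecified error distribution. Zhang et al. [14] combined this auxiliary model with a semiparametric generalized linear model for the response. Both papers estimate the error distribution by the Kaplan–Meier method and integrate up to a truncation point. Both report large efficiency gains, and neither gives a lower bound for this model. Kong and Nan note that the gain depends on how far the tail can be estimated, and Lotspeich and Garcia [11] extrapolate the tail to reduce imputation bias. Efficient estimators for randomly censored covariates, at a fixed parameter value, are developed in [10, 15].

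The unseen tail affects the response only when the effect $b$ of $x$ is nonzero, so small effects lead to weak identification in the sense of Andrews and Cheng [1]. The closest minimax result known to us is that of Yang and Wu [13]. They obtain exact risks, at rates slower than root-$n$, when a scalar nuisance parameter is unidentified on a null submodel. Here the nuisance parameter is a whole distribution and the rate remains root-$n$, but the constant can change at infinitely many scales.

In this paper, we compute that constant for three binary links, with bounded variables, a linear auxiliary model and polynomially small effects. Several tools are borrowed. The Gaussian problem at a single transition is the bounded-bias problem of Armstrong et al. [2], which builds on Bickel [4]. Chebyshev polynomials are classical in the study of moment spaces [6]. Hierarchies of powers like the one below also occur in flat limits of kernel matrices [3]. Our contribution is to find the directions and scales at which the unseen tail affects the data, and to prove matching lower and upper bounds.

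Section 2 gives the model, the minimax risk and an estimator. Section 3 examines the size of the efficiency gains, and Section 4 discusses limitations. Proofs are in the Web Appendices.

## 2 Minimax Risk in the Two-Component Model

### 2.1 Model Setup

Let $y$ be a response, $u$ a covariate vector that includes the constant 1, and $z$ a vector of surrogates that may overlap with $u$. The model of [14], with a linear auxiliary component, is

$$E(y\mid x,u,z)=h(\alpha^\top u+bx),\qquad x=\gamma^\top z+\epsilon, \tag{1}$$

where $\epsilon\sim F$ is independent of $(u,z)$ and absorbs the auxiliary intercept. Write $\beta=(\alpha,b)$ and $s=\gamma^\top z$, and shift $x$ so that the DL is zero. We observe $n$ independent copies of $(y,w)$, where $w=(u,z,\Delta,\Delta x)$ and $\Delta=1(x>0)$.

Put $a=-\operatorname{ess\,sup}s$ and $q=F(a)$. An error $\epsilon\le a$ is always censored. We call the conditional law $G$ of $\epsilon$ given $\epsilon\le a$ the *hidden tail*. The law of $w$ does not depend on $G$. For a censored subject, however,

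$$E(y\mid w)=\frac1{F(-s)}\Big\{q\int h(t+bv)\,dG(v)+\int_{(a,-s]}h(t+bv)\,dF(v)\Big\},\qquad t=\alpha^\top u+bs. \tag{2}$$

*Condition 1.* The response is binary, and $h$ is the inverse logit, probit or complementary log-log link.

*Condition 2.* The variables $u,z,\epsilon$ are bounded, $s$ has no atoms, and $E\{\Delta(u,x)(u,x)^\top\}$ is nonsingular.

*Condition 3.* There is a known $\ell<a$ with $\epsilon\ge\ell$. Also $q>0$, and $F$ is Lipschitz on $[a,\infty)$.

Let $\mathcal G$ be any convex, weakly dense class of distributions on $[\ell,a]$. It may contain all distributions, for example, or only those with smooth densities.

Fix the law of $(u,z)$, the vector $\gamma$, and $F$ on $[a,\infty)$. Fix also $\alpha_0$, a number $\nu>0$, and a sequence $b_n$ with $|b_n|\le n^{-\nu}$. Let $\mathcal P_n$ consist of the laws with $G\in\mathcal G$ and $|\beta-(\alpha_0,b_n)|\le n^{-1/2}\log n$. With the usual truncation of the loss, the minimax risk is

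$$\mathcal M_{n,T}=\inf_{\hat b}\sup_{P\in\mathcal P_n}E_P\min\{n(\hat b-b)^2,T\}.$$

The infimum includes estimators that know all the quantities just fixed.

### 2.2 Minimax Risk

For each link, $h^{(l)}(t)=h'(t)P_{l-1}\{\psi(t)\}$, where $\psi'>0$ and $P_{l-1}$ is a polynomial of degree $l-1$ with leading coefficient $c_l$. This follows by induction from $P_0=1$ and the recursions below.

| Link | $\psi(t)$ | $P_l(p)$ | $c_l$ |
|---|---|---|---|
| Logit | $h(t)$ | $\{p(1-p)P_{l-1}\}'$ | $(-1)^{l-1}l!$ |
| Probit | $t$ | $P_{l-1}'-pP_{l-1}$ | $(-1)^{l-1}$ |
| Complementary log-log | $\exp(t)$ | $pP_{l-1}'+(1-p)P_{l-1}$ | $(-1)^{l-1}$ |

Let $r=\alpha_0^\top u$, and let $m\le\infty$ be the number of its support points. If $m<\infty$, let $p_1,\ldots,p_m$ be the values of $\psi(r)$, and put $Q(t)=\prod_{i=1}^m\{\psi(t)-p_i\}$. For $l\ge1$, write $l-1=jm+j'$ with $0\le j'<m$, and define

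$$d_l=l+j,\qquad C_l=\frac{1-\Delta}{F(-s)}\,\{Q'(r)s\}^j\prod_{i=1}^{j'}\{\psi(r)-p_i\}. \tag{3}$$

If $m=\infty$, use (3) with $j=0$, $j'=l-1$ and all $p_i=\psi(0)$, omitting the factor involving $Q$.

Let $x^*=E(x\mid w)$ under any hidden tail. Let $\operatorname{dist}(f;f_1,f_2,\ldots)$ be the distance from $f$ to the span of $f_1,f_2,\ldots$ in the norm

$$\|f\|^2=E(Wf^2),\qquad W=\frac{h'(r)^2}{h(r)\{1-h(r)\}}.$$

Define

$$V_k=\operatorname{dist}(x^*;u,C_1,\ldots,C_k)^{-2}\quad(k\ge1),\qquad V_{cc}=\operatorname{dist}(\Delta x;\Delta u)^{-2}.$$

Here $V_{cc}$ is the asymptotic variance of the complete-case estimator at $b=0$. Also put

$$\lambda_l(\tau)=\frac{2F(\tau)c_l}{l!}\Big(\frac{\tau-\ell}4\Big)^l,$$

$$\sigma_k=\operatorname{dist}(C_k;u,x^*,C_1,\ldots,C_{k-1}),\qquad\omega_k=|\lambda_k(a)|\sigma_k\quad(k\ge2).$$

Changing the hidden tail adds a multiple of $C_1$ to $x^*$, so these constants do not depend on it. Lemma 2 shows that $0<V_1\le V_2\le\cdots\le V_{cc}<\infty$ and $\omega_k>0$.

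Finally, let $\rho(R)$ be the minimax squared-error risk for estimating $\zeta\in[-R,R]$ from $Z\sim N(\zeta,1)$. We use the following known facts [5, 7]. The function $\rho$ is continuous and increases from 0 to 1. The minimax rule $\chi_0(R,Z)$ is unique, and is the posterior mean under a finitely supported least favorable prior.

**Theorem 1.** *Assume Conditions 1–3 and $|b_n|\le n^{-\nu}$. Let*

$$\mathcal V_n=V_1+\sum_{k\ge2}(V_k-V_{k-1})\,\rho\big(\omega_k\sqrt n\,|b_n|^{d_k}\big). \tag{4}$$

*Then $\lim_{T\to\infty}\limsup_{n\to\infty}|\mathcal M_{n,T}-\mathcal V_n|=0$.*

The risk therefore passes from $V_{k-1}$ to $V_k$ when $|b_n|\asymp n^{-1/(2d_k)}$. At this order, one more moment of the hidden tail begins to affect the responses, and estimating it costs precision.

| Other covariates | $V_1\to V_2$ | $V_2\to V_3$ | $V_3\to V_4$ | $V_4\to V_5$ |
|---|---|---|---|---|
| None, or no effect ($m=1$) | $n^{-1/6}$ | $n^{-1/10}$ | $n^{-1/14}$ | $n^{-1/18}$ |
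| Two baseline risks ($m=2$) | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-1/10}$ | $n^{-1/14}$ |
| Continuous baseline risk ($m=\infty$) | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/10}$ |

### 2.3 Inference

The bound can also be approached when the auxiliary model is estimated.

*Condition 4.* There are estimators $\tilde\gamma$ and $\tilde F$ based on $w_1,\ldots,w_n$, with $\tilde F$ a distribution function, such that for every $\tau>a$,

$$|\tilde\gamma-\gamma|+\sup_{v\ge\tau}|\tilde F(v)-F(v)|=O_p(n^{-1/2}).$$

This is the type of rate used for the rank and Kaplan–Meier estimators in [8, 14].

Choose $\tau>a$, an integer $K\ge2$ with $K\nu>1/2$, and a large $\bar R$. Put $L=\tau-\ell$ and $v(\phi)=(\ell+\tau)/2+(L/2)\cos\phi$. The *arcsine law* on $[\ell,\tau]$ is the law of $v(\phi)$ for $\phi$ uniform on $[0,\pi]$. Define the Chebyshev coefficients

$$A_l(t,b)=\frac2\pi\int_0^\pi h\{t+bv(\phi)\}\cos(l\phi)\,d\phi,\qquad l\ge1.$$

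*Step 1.* Compute the complete-case maximum likelihood estimator $\tilde\beta$. Put $\tilde r_i=\tilde\alpha^\top u_i$, $\tilde s_i=\tilde\gamma^\top z_i$ and $\tilde t_i=\tilde r_i+\tilde b\tilde s_i$. Discard censored subjects with $-\tilde s_i<\tau$. Redistribute the mass of $\tilde F$ on $(-\infty,\tau]$ according to the arcsine law. Let $\tilde\mu_i$ and $\tilde x_i$ be the resulting plug-in values of $E(y_i\mid w_i)$ and $E(x_i\mid w_i)$.

*Step 2.* Form the regressors

$$\tilde C_{li}=(1-\Delta_i)\frac{\tilde F(\tau)}{\tilde F(-\tilde s_i)}A_l(\tilde t_i,\tilde b).$$

For $l=1$, divide this by $\tilde b$, taking the limit if $\tilde b=0$. For $k=1,\ldots,K$, regress $y_i-\tilde\mu_i$ on

$$h'(\tilde r_i)u_i,\quad h'(\tilde r_i)\tilde x_i,\quad\tilde C_{1i},\ldots,\tilde C_{ki}$$

by least squares with weights $1/[h(\tilde r_i)\{1-h(\tilde r_i)\}]$. Let $\hat b_k$ be $\tilde b$ plus the coefficient of $h'(\tilde r_i)\tilde x_i$. Let $Z_k$ be the $z$-statistic of the last coefficient and $1/\hat R_k$ its standard error, both computed with dispersion one.

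*Step 3.* Let $\chi(R,Z)$ equal $\chi_0(R,Z)$ for $R\le\bar R$ and $Z$ for $R\ge\bar R+1$. In between, mix these two rules with weight $R-\bar R$ on $Z$. Set

$$\hat b=\hat b_1+\sum_{k=2}^K(\hat b_k-\hat b_{k-1})\frac{\chi(\hat R_k,Z_k)}{Z_k}. \tag{5}$$

A term is zero if $Z_k=0$ or if its regressor is collinear with the earlier ones.

**Theorem 2.** *Assume Conditions 1–4, and let $\eta>0$. If $\tau$ is close enough to $a$ and $\bar R$ is large enough, then for every sequence $|b_n|\le n^{-\nu}$ and every $T$, the estimator (5) satisfies*

$$\limsup_{n\to\infty}\Big[\sup_{P\in\mathcal P_n}E_P\min\{n(\hat b-b)^2,T\}-\mathcal V_n\Big]\le\eta.$$

Steps 1–3 do not use $b_n$, $\alpha_0$ or $m$. The standard errors locate the relevant transition automatically.

## 3 Efficiency Gains

We now take $u=1$, so that $m=1$ and $W$ is constant. As an example, let $s$ be uniform on $[-1,0]$, so that $a=0$, and take $\ell=-1$ and $0<q<1$. Let $1-F(v)=(1-q)\exp(-v)$ on $[0,1]$, and let $1-F$ decrease linearly to zero on $[1,1+D]$. Conditions 2 and 3 hold.

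**Theorem 3.** *Assume Conditions 1–3 and $u=1$.*

*(a) In general, $V_1\le1/\{W\operatorname{Var}(s)\}$, $V_2\ge qV_{cc}$, and $V_k\to V_{cc}$.*

*(b) In the example with $D=2$, $V_2=V_{cc}\ge V_1/\{5(1-q)\}$.*

*(c) In the example with $D=1$ and $q>12/13$, $V_1<V_2<V_3<\cdots$.*

The number $q$ is the smallest censoring probability over the range of the surrogates. By (a), for $n^{-1/6}\ll|b_n|\le n^{-\nu}$ no method improves the complete-case risk by more than the factor $1/q$. By (b), the improvement for $|b_n|\ll n^{-1/6}$ can be arbitrarily large as $q\to1$, and all of it can vanish at the first transition. By (c), infinitely many terms of (4) can be needed.

After sample splitting, Zhang et al. [14] use a variance formula that treats the auxiliary model as known. With the exact mean (2) and Bernoulli weights, that variance tends to $\operatorname{dist}(x^*;u)^{-2}\le V_1$ as $b\to0$. Their asymptotic theory is pointwise. Part (b) shows that, uniformly over the hidden tail, the risk of every estimator can exceed this variance by an arbitrarily large factor.

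## 4 Discussion

In this paper, we showed that the value of surrogates depends on the size of the effect relative to the sample size. Effects of order $n^{-1/2}$, which govern local power for testing no association, always have the smallest risk $V_1$. A gain found at such alternatives need not carry over to larger effects.

The sequence of transitions comes from the link. For the identity and log links, the hidden tail enters (2) through a single number, so this mechanism is absent. We have not treated nonlinear transformations in the auxiliary model, unbounded surrogates, or effects that decrease more slowly than every power of $n$. The results are asymptotic. The exponents $d_k$ and the levels $V_k$ do not depend on $\ell$, but the constants $\omega_k$ do, and they will matter in finite samples.

## Web Appendix A. Expansion of the Conditional Mean

Fix $\tau\ge a$ and an integer $K\ge2$ with $K\nu>1/2$. For a law $G$ on $[\ell,\tau]$, put $\theta_l=E\cos(l\phi)$, where $v(\phi)\sim G$ and $0\le\phi\le\pi$. Thus $|\theta_l|\le1$. Let $A_0(t,b)$ be the mean of $h(t+bv)$ under the arcsine law.

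**Lemma 1.** *The following hold as $b\to0$, uniformly in $G$ and in bounded $t$, for $1\le l\le K$.*

*(a) $A_l(t,b)=2(bL/4)^l\{h^{(l)}(t)+O(|b|)\}/l!$, and*

$$\int h(t+bv)\,dG(v)=A_0+\sum_{l=1}^K\theta_lA_l+O(|b|^{K+1}). \tag{6}$$

*(b) There are functions $B_l=A_l+\sum_{1\le j<l}O(|b|^{l-j})A_j$, with coefficients not depending on $t$, such that if $t=r+b\{s+o(1)\}$ uniformly, then uniformly*

$$(1-\Delta)\frac{F(\tau)}{F(-s)}B_l(t,b)=b^{d_l}\{\lambda_l(\tau)h'(r)C_l+o(1)\}. \tag{7}$$

*Moreover, $\sum_{l=1}^K\theta_lA_l=\sum_{l=1}^K\vartheta_lB_l$, where $\vartheta=\{I+O(|b|)\}\theta$ is an invertible linear change of coordinates.*

**Proof.** (a) Jacobi's identity states that

$$\int_0^\pi g(\cos\phi)\cos(l\phi)\,d\phi=\frac1{(2l-1)!!}\int_0^\pi g^{(l)}(\cos\phi)\sin^{2l}\phi\,d\phi.$$

Since $\int_0^\pi\sin^{2l}\phi\,d\phi=\pi(2l-1)!!/(2^ll!)$, we obtain $A_l=2(bL/4)^lf_l/l!$, where $f_l(t,b)$ is a weighted average of $h^{(l)}\{t+bv(\phi)\}$. This proves the first claim.

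By Taylor's theorem, $v\mapsto h(t+bv)$ is within $O(|b|^{K+1})$ of a polynomial of degree at most $K$. Truncating a Chebyshev series at order $K$ is a bounded projection onto these polynomials. This gives (6).

(b) If $m<\infty$, extend $p_1,\ldots,p_m$ periodically. Regard $g_l=f_l/h'$ as a function of $p=\psi(t)$. As $b\to0$, it converges to $P_{l-1}$, together with all derivatives, on compact subsets of $\psi(\mathbb R)$.

Consider the matrix of divided differences $g_j[p_1,\ldots,p_i]$ for $i,j<l$, with repeated nodes interpreted through derivatives. It tends to a triangular matrix with nonzero diagonal $c_1,\ldots,c_{l-1}$. We can therefore subtract from $g_l$ a combination of $g_1,\ldots,g_{l-1}$, with bounded coefficients, to obtain $\bar g$ with $\bar g[p_1,\ldots,p_i]=0$ for all $i<l$. Newton's interpolation formula gives

$$\bar g(p)=\bar g[p_1,\ldots,p_{l-1},p]\prod_{i<l}(p-p_i)=\{c_l+o(1)\}\prod_{i<l}(p-p_i),$$

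because $\bar g^{(l-1)}\to(l-1)!\,c_l$ uniformly on compact sets.

Set $B_l=2(bL/4)^lh'(t)\bar g\{\psi(t)\}/l!$. It has the stated form. For $m=\infty$, (7) is immediate. For $m<\infty$, with $l-1=jm+j'$, the product equals

$$Q(t)^j\prod_{i\le j'}\{\psi(t)-p_i\}.$$

Since $Q(r)=0$, we have $Q(t)=b\{Q'(r)s+o(1)\}$, which gives (7). The last claim follows because the matrix taking $(A_l)$ to $(B_l)$ is $I+O(|b|)$. ∎

**Lemma 2.** *The components of $(u,x^*,C_1,\ldots,C_k)$ are linearly independent for every $k$, and $0<V_1\le V_2\le\cdots\le V_{cc}<\infty$.*

**Proof.** Suppose a linear combination vanishes. On $\{\Delta=1\}$ the $C_l$ are zero, so the coefficients of $(u,x^*)$ vanish by Condition 2. Since $P(\Delta=0\mid u,z)\ge q$, the same combination of the polynomial factors in (3) vanishes almost surely.

If $m=\infty$, this is a polynomial in $\psi(r)$ with infinitely many zeros, so all coefficients vanish. If $m<\infty$, then at each value of $r$ it is a polynomial in the atomless variable $Q'(r)s$. Hence, for each $j$, the coefficient of $\{Q'(r)s\}^j$ is a polynomial of degree below $m$ that vanishes at $p_1,\ldots,p_m$. Again all coefficients vanish.

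Monotonicity follows from the nesting of the spans. Restricting the norm to $\{\Delta=1\}$ gives $V_k\le V_{cc}$, which is finite by Condition 2. ∎

Both main proofs use subsequences. The $d_l$ increase strictly and $\sqrt n|b_n|^K\to0$. Thus every subsequence has a further subsequence along which, for some $2\le k\le K$ and $0\le R<\infty$,

$$\sqrt n|b_n|^{d_l}\to\infty\ \ (2\le l<k),\qquad\omega_k\sqrt n|b_n|^{d_k}\to R,\qquad\sqrt n|b_n|^{d_l}\to0\ \ (l>k). \tag{8}$$

By dominated convergence,

$$\mathcal V_n\to V_{k-1}+(V_k-V_{k-1})\rho(R). \tag{9}$$

Moving $b_n$ by at most $n^{-1/2}\log n$ does not change (8). Indeed, if $|b_n|>n^{-1/3}$, the relative change tends to zero. Otherwise all the quantities in (8) tend to zero both before and after the move.

## Web Appendix B. Proof of Theorem 1

The upper bound follows from Theorem 2, because within $\mathcal P_n$ the true $\gamma$ and the true $F$ on $[a,\infty)$ satisfy Condition 4.

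For the lower bound, it suffices to show that $\liminf\mathcal M_{n,T_n}$ is at least the limit in (9) whenever (8) holds and $T_n\to\infty$. Move $b_n$ away from zero by $\frac12n^{-1/2}\log n$ to obtain $b_n'$. Then $\sqrt n|b_n'|\to\infty$, and we may assume that $b_n'$ has constant sign. We apply Lemma 1 with $\tau=a$.

### B.1 A Least Favorable Family

Fix $\xi=(\xi_\alpha,\xi_b,\xi_1,\ldots,\xi_k)$. Its coordinates are unrestricted, except that $\sigma_k|\xi_k|<R$, or $\xi_k=0$ if $R=0$. Set

$$\beta=(\alpha_0,b_n')+\frac{(\xi_\alpha,\xi_b)}{\sqrt n},\qquad\vartheta_l=\frac{\xi_l}{\lambda_l(a)\sqrt n\,(b_n')^{d_l}}\quad(l\le k).$$

Then $\vartheta_l\to0$ for $l<k$, and $\vartheta_k$ tends to some $\varsigma\in(-1,1)$. For $l\le K$, put $\theta_l^\circ=\varsigma^{l/k}$ if $k$ divides $l$, and $\theta_l^\circ=0$ otherwise. Set $\vartheta_l=\theta_l^\circ$ for $k<l\le K$. By Lemma 1(b), applied at $b_n'$, the corresponding vector $\theta$ tends to $\theta^\circ$.

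We check that some $G\in\mathcal G$ has these moments. The vector $\theta^\circ$ arises when $\phi$ has the Poisson kernel density

$$\frac1\pi\Big\{1+2\sum_{j\ge1}\varsigma^j\cos(jk\phi)\Big\}\ge\frac{1-|\varsigma|}{\pi(1+|\varsigma|)}>0.$$

Adding small multiples of $\cos\phi,\ldots,\cos K\phi$ to this density shows that $\theta^\circ$ is interior to the set of all moment vectors. The moment vectors of $\mathcal G$ form a dense convex subset of that set, and so contain its interior. For large $n$, we thus obtain a law $P_{n,\xi}\in\mathcal P_n$.

### B.2 The Limit Experiment

Let $H=(u,x^*,C_1,\ldots,C_k)$, with $x^*$ computed under the arcsine tail. Write $\mu_{n,\xi}=E_{n,\xi}(y\mid w)$. First change the tail, using (2) and (6)–(8). Then expand in $\beta$, using $b_n'\to0$ and $\theta_1\to0$. Uniformly in $w$,

$$\mu_{n,\xi}-\mu_{n,0}=n^{-1/2}\{h'(r)\xi^\top H+o(1)\},\qquad\mu_{n,0}=h(r)+o(1).$$

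The law of $w$ does not depend on $\xi$, and these probabilities are bounded away from 0 and 1. A second-order expansion of the Bernoulli likelihood gives, under $P_{n,0}$,

$$\log\frac{dP_{n,\xi}^{\otimes n}}{dP_{n,0}^{\otimes n}}=\xi^\top S_n-\tfrac12\xi^\top\Gamma\xi+o_p(1),\qquad S_n\to_dN(0,\Gamma),\qquad\Gamma=E(WHH^\top).$$

The experiments therefore converge to the observation of $N(\xi,\Gamma^{-1})$.

We use the asymptotic minimax theorem [9] in the following form. For a finite parameter set, a compact decision space and a continuous loss, the lower limit of the minimax risks is at least every Bayes risk in the limit experiment. On a finite set of values of $\xi$, clipping an estimate of $\xi_b$ to the range of those values can only reduce its loss. Once $T_n$ exceeds the squared range, the truncation has no effect. It remains to bound Gaussian Bayes risks under finitely supported priors.

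Let $H_-$ be $H$ without $C_k$, and let $\Gamma_-$ be its Gram matrix. Decompose $C_k=g^\top H_-+C_k^\perp$ orthogonally. Put $\zeta=\sigma_k\xi_k$ and $\xi'=\xi_-+\xi_kg$, where $\xi_-$ omits $\xi_k$. The limit experiment consists of independent observations from $N(\xi',\Gamma_-^{-1})$ and $N(\zeta,1)$, with $\xi'$ unrestricted. The target is

$$\xi_b=\xi_b'-\kappa\zeta,\qquad\kappa=g_b/\sigma_k.$$

The least squares estimators of $\xi_b'$ and $\xi_b$ have variances $V_{k-1}$ and $V_k$, so $\kappa^2=V_k-V_{k-1}$.

Under independent priors on $\xi'$ and $\zeta$, the posterior variances add. Finitely supported approximations to diffuse normal priors give Bayes risks for $\xi_b'$ approaching $V_{k-1}$. If $R>0$, least favorable priors on $[-R',R']$ with $R'\uparrow R$ give Bayes risks for $\zeta$ approaching $\rho(R)$. The Bayes risks for $\xi_b$ therefore approach the limit in (9). ∎

## Web Appendix C. Proof of Theorem 2

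### C.1 Preliminaries

The function $\chi$ is jointly continuous. To see this, let $R_j\to R$, and pass to a subsequence along which the least favorable priors converge weakly. Their posterior means converge locally uniformly. By bounded convergence, the limit has maximum risk at most $\rho(R)$, so it equals $\chi_0(R,\cdot)$ by uniqueness.

Also, $\chi$ is odd in $Z$, and $|\chi(R,Z)|\le R$ for $R\le\bar R$. By convexity of the loss,

$$\sup_{|\zeta|\le R}E\{\chi(R,Z)-\zeta\}^2\le\rho(R)+1-\rho(\bar R). \tag{10}$$

Let $J=1(\Delta=1\text{ or }-s\ge\tau)$. Define $V_l^\tau$ and $\omega_l^\tau$ as in Section 2.2, replacing $W$ by $JW$ and $\lambda_l(a)$ by $\lambda_l(\tau)$. Since $s$ has no atoms, $J\to1$ almost surely as $\tau\downarrow a$. For $l\le K$, the Gram matrices are therefore nonsingular when $\tau$ is near $a$, and $V_l^\tau\to V_l$ and $\omega_l^\tau\to\omega_l$.

Fix such a $\tau$, and take any sequence of laws in $\mathcal P_n$. The law of $w$ is fixed, so Condition 4 holds along this sequence. For all three links, $\log h$ and $\log(1-h)$ have negative second derivatives. The complete-case log likelihood is thus concave, with curvature of order $n$ on compact sets. Its score at $\beta$ is a sum of bounded centered terms. Hence $\tilde\beta-\beta=O_p(n^{-1/2})$.

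### C.2 A Linear Representation

For a censored subject, integration by parts gives

$$E(y\mid w)=h(\alpha^\top u)-\frac b{F(-s)}\int_\ell^{-s}h'\{\alpha^\top u+b(s+v)\}F(v)\,dv. \tag{11}$$

Let $G_\tau$ be the true law of $\epsilon$ given $\epsilon\le\tau$, with moments $\theta_l$. Let $F^*$ be $\tilde F$ with its mass on $(-\infty,\tau]$ redistributed according to $G_\tau$. Then $\sup|F^*-F|=O_p(n^{-1/2})$. By Condition 3, replacing $(s_i,F)$ by $(\tilde s_i,F^*)$ in (11) causes an error $O_p(|b|n^{-1/2})$, uniformly over retained subjects.

Next expand in $\beta$ about $\tilde\beta$. The remainder is $O_p(n^{-1})$. The mean of $G_\tau$ exceeds the arcsine mean by $L\theta_1/2$, so by Lemma 1(a) the gradient is

$$\big(h'(\tilde r_i)u_i,\ h'(\tilde r_i)\tilde x_i+\theta_1\tilde C_{1i}\big)+O_p(|\tilde b|).$$

Finally, apply (6) at $\tilde\beta$. With $e_i=y_i-E(y_i\mid w_i)$, we obtain, uniformly over retained subjects,

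$$y_i-\tilde\mu_i=h'(\tilde r_i)(u_i,\tilde x_i)^\top(\beta-\tilde\beta)+b\theta_1\tilde C_{1i}+\sum_{l=2}^K\theta_l\tilde C_{li}+e_i+o_p(n^{-1/2}). \tag{12}$$

For uncensored subjects, (12) is an ordinary Taylor expansion.

We also need the least squares formulas for adding one regressor. The number $\hat R_l$ is the weighted norm of the residual of $\tilde C_l$ on the earlier regressors. The statistic $Z_l$ is the weighted inner product of the response with this residual, divided by $\hat R_l$. If $\hat V_l/n$ is the nominal variance of $\hat b_l$, then

$$\sqrt n(\hat b_l-\hat b_{l-1})=-\hat\kappa_lZ_l,\qquad\hat\kappa_l^2=\hat V_l-\hat V_{l-1}=O_p(1), \tag{13}$$

where $\hat\kappa_l$ depends only on the regressors and weights. The last bound holds because $\hat V_l$ is at most its complete-case counterpart, as in Lemma 2.

### C.3 Estimated Regressors

Let $H=(u,x^*,C_1,\ldots,C_k)$. Suppose that, after a nonsingular linear transformation, the regressors of the $k$th fit equal $h'(r_i)H_i+o_p(1)$ uniformly over retained subjects. Assume that the transformation does not use censored responses. We claim that their weighted Gram matrix, divided by $n$, tends to $\Gamma^\tau=E(JWHH^\top)$. We also claim that their weighted inner product with $(e_i)$, divided by $\sqrt n$, tends in law to $N(0,\Gamma^\tau)$.

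The retention indicator differs from $J_i$ for only $o_p(n)$ subjects, since $s$ has no atoms. This proves the first claim.

For the second, consider the censored subjects and condition on all the $w_i$ and all uncensored responses. Their weights and regressors are then fixed, and their $e_i$ are independent, centered and bounded. Replacing the weights, regressors and retention indicators by their limits changes the normalized sum by a term with conditional variance $o_p(1)$.

For uncensored subjects, the weighted regressors are smooth functions of $\tilde\alpha$ alone. A second-order expansion about $\alpha_0$ bounds the replacement error by

$$O_p\big(|\tilde\alpha-\alpha_0|+\sqrt n|\tilde\alpha-\alpha_0|^2\big)=o_p(1).$$

Since $\operatorname{Var}(e_i\mid w_i)\to h(r_i)\{1-h(r_i)\}$ uniformly, the Lindeberg theorem proves the second claim.

The supposition always holds for $k=1$. Indeed, $\tilde C_{1i}$ converges uniformly to a nonzero multiple of $h'(r_i)C_{1i}$, and $\tilde x_i$ converges uniformly to $x_i^*$ plus a fixed multiple of $C_{1i}$.

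### C.4 Asymptotic Distribution

Pass to a subsequence along which (8) holds, $b$ has constant sign, the $\theta_l$ converge, and one of the following two cases applies.

*Case 1: $|b|\le n^{-1/3}$.* Here $k=2$ and $R=0$. For $l\ge2$, Lemma 1(a) gives $\tilde C_{li}=O_p(\tilde b^2)=o_p(n^{-1/2})$ uniformly, so $\hat R_l=o_p(1)$. By (5) and (13), $\hat b=\hat b_1+o_p(n^{-1/2})$. By (12) and C.3, $\sqrt n(\hat b-b)\to_dN(0,V_1^\tau)$.

*Case 2: $|b|>n^{-1/3}$.* Now $\tilde b/b\to_p1$ and $(\tilde\alpha-\alpha_0)/\tilde b\to_p0$. Hence $\tilde t_i=r_i+\tilde b\{s_i+o_p(1)\}$ uniformly. Define

$$\tilde B_{li}=(1-\Delta_i)\frac{\tilde F(\tau)}{\tilde F(-\tilde s_i)}B_l(\tilde t_i,\tilde b)=\tilde b^{d_l}\{\lambda_l(\tau)h'(r_i)C_{li}+o_p(1)\},$$

where the second equality is (7). For $l\ge2$, $\tilde B_l$ differs from $\tilde C_l$ by a combination of earlier regressors. Using it in place of $\tilde C_l$ leaves $\hat b_l$, $Z_l$ and $\hat R_l$ unchanged. Thus C.3 applies to every fit, and

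$$\hat V_l\to_pV_l^\tau,\qquad\hat R_l=\sqrt n|b|^{d_l}\{\omega_l^\tau+o_p(1)\}.$$

For $2\le l<k$, we have $\chi(\hat R_l,Z_l)=Z_l$ with probability tending to one. For $l>k$, we have $\chi(\hat R_l,Z_l)=o_p(1)$. The sum in (5) therefore telescopes to

$$\sqrt n(\hat b-b)=\sqrt n(\hat b_{k-1}-b)-\hat\kappa_k\chi(\hat R_k,Z_k)+o_p(1).$$

Rewrite (12) in the basis $\tilde B_l$, using Lemma 1(b). Terms with $l<k$ lie in the span of the regressors of fit $k-1$. Terms with $l>k$ are uniformly $o_p(n^{-1/2})$. The $k$th term is $\theta_k\tilde B_k+o_p(n^{-1/2})$, because $\vartheta_k=\theta_k+o_p(1)$ and $\tilde B_k=O_p(n^{-1/2})$. Least squares now gives

$$Z_k=\hat R_k\theta_k+N_{2n}+o_p(1),\qquad\sqrt n(\hat b_{k-1}-b)=\hat\kappa_k\hat R_k\theta_k+N_{1n}+o_p(1),$$

where $N_{1n}$ and $N_{2n}$ are orthogonal linear forms in the weighted $e_i$. By C.3, they converge jointly to independent $N_1\sim N(0,V_{k-1}^\tau)$ and $N_2\sim N(0,1)$.

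Put $R^\tau=R\omega_k^\tau/\omega_k$ and $\zeta=R^\tau\lim\theta_k$, so that $|\zeta|\le R^\tau$. By continuity of $\chi$,

$$\sqrt n(\hat b-b)\to_dN_1-\kappa\{\chi(R^\tau,\zeta+N_2)-\zeta\},\qquad\kappa^2=V_k^\tau-V_{k-1}^\tau.$$

In both cases, (10) bounds the limiting truncated risk by

$$V_{k-1}^\tau+(V_k^\tau-V_{k-1}^\tau)\{\rho(R^\tau)+1-\rho(\bar R)\}.$$

As $\tau\downarrow a$ and $\bar R\to\infty$, this tends to the limit in (9). The convergence is uniform in $k\le K$ and in $R$, because $\rho$ is continuous on $[0,\infty]$. The sequence of laws was arbitrary, so the theorem follows. ∎

## Web Appendix D. Proof of Theorem 3

For real $c$, let $N_c(s)=E\{\Delta(x-c)\mid s\}$. For a censored subject,

$$x^*-c=\frac{s+E\epsilon-c-N_c(s)}{F(-s)}.$$

The span of $C_1,\ldots,C_k$ consists of the functions $(1-\Delta)P(s)/F(-s)$ with $\deg P<k$. Therefore

$$\frac1{WV_k}=\min_{c,\ \deg P<k}E\Big[\Delta(x-c)^2+\frac{\{s-N_c(s)-P(s)\}^2}{F(-s)}\Big], \tag{14}$$

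whereas $1/(WV_{cc})=\min_cE\{\Delta(x-c)^2\}$. The Cauchy–Schwarz inequality gives

$$N_c(s)^2\le\{1-F(-s)\}E\{\Delta(x-c)^2\mid s\}. \tag{15}$$

(a) For $k=1$, combine (15) with the inequality $N^2/(1-f)+(A-N)^2/f\ge A^2$ for $0<f<1$. When $F(-s)=1$, use $N_c(s)=0$ instead. The objective in (14) is then at least $E(s-P)^2\ge\operatorname{Var}(s)$, since $P$ is constant.

For $k=2$, take $P(s)=s$. By (15), the objective is at most $E\{\Delta(x-c)^2/F(-s)\}\le E\{\Delta(x-c)^2\}/q$. Hence $V_2\ge qV_{cc}$.

Since $s$ is bounded, polynomials are dense in $L^2$ of its law. The second term in (14) can thus be made arbitrarily small as $k$ grows, so $V_k\to V_{cc}$.

(b) In the example, $\operatorname{Var}(s)=1/12$. Integrating $1-F$ gives

$$N_c(s)=(1-q)\{(1-c)\exp(s)+(D/2-1)\exp(-1)\}.$$

For $D=2$, we have $N_1=0$, so $c=1$ is the complete-case minimizer. Taking $c=1$ and $P(s)=s$ in (14) shows that $V_2=V_{cc}$. A further integration gives

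$$\frac1{WV_{cc}}=(1-q)\Big\{1-\frac53\exp(-1)\Big\}<\frac{5(1-q)}{12}.$$

Since $WV_1\le12$ by (a), the claim follows.

(c) For $D=1$, we have $N_1\ne0$, so $E(x\mid\Delta=1)\ne1$. For $k\ge2$, (14) becomes

$$\frac1{WV_k}=\min_c\big[E\{\Delta(x-c)^2\}+(1-q)^2(1-c)^2\delta_k\big],\qquad\delta_k=\min_{\deg P<k}E\frac{\{\exp(s)-P(s)\}^2}{F(-s)}.$$

The minimizing $c$ is never 1, so the minimum is strictly increasing in $\delta_k$.

The residual from the best polynomial of degree at most $k$ is orthogonal to all such polynomials. It therefore changes sign at least $k+1$ times. If that polynomial had degree below $k$, applying Rolle's theorem $k$ times would give a zero of the exponential function. Thus $\delta_{k+1}<\delta_k$, and $V_2<V_3<\cdots$.

Finally, $0<x\le2$ when $\Delta=1$, so $1/(WV_{cc})\le1-q$. By (a),

$$\frac1{WV_2}\le\frac{1-q}q<\frac1{12}\le\frac1{WV_1}$$

when $q>12/13$. ∎
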